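# ON CONVERGENCE AND LENGTH THRESHOLDS FOR POTENTIAL VARIATIONAL-LIKE INEQUALITIES WITH NONLINEAR KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how nonlinear the kernel of a variational-like inequality may be before the auxiliary principle algorithm stops converging. Let the kernel have Lipschitz constant $\delta$ and strong monotonicity constant $\omega$. For every solvable problem in $\mathbb R^n$ that has a potential, the iterates have finite length if $\delta/\omega-1\le 2^{-19}n^{-7}16^{-n}$. For large $n$ they can cluster on a circle when $\delta/\omega-1\le C2^{-n/8}$; the example is an invex function with Lipschitz gradient and a kernel that is not skew. We also answer two questions of Daniilidis, Deville and Durand-Cartagena. All bounded continuous $\lambda$-curves in $\mathbb R^n$ have finite length if and only if $\lambda<1/(n-1)$, and the corresponding threshold for $\lambda$-eels is positive and exponentially small in $n$.

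*Mathematics subject classification (2020):* 47J20, 49J40, 90C26, 28A75.

*Key words and phrases:* Variational-like inequality, invex function, auxiliary principle, self-contracted curve, finite length.

## 1. Introduction

Variational-like inequalities, in which the displacement $v-u$ is replaced by a kernel $\eta(v,u)$, have long been studied together with the invex functions of Hanson [9]. A basic question is how far $\eta$ may depart from $v-u$ without destroying the convergence of the usual algorithms. Ding [6] and Liu-Sun-Shim-Kang [10] obtained algorithms from the auxiliary principle. In [10] the kernel is Lipschitz continuous with constant $\delta$ and strongly monotone with constant $\omega$. The defect $\delta-\omega$ is absorbed by strong monotonicity of the operator, through a lower bound on the step size. Without strong monotonicity this argument leaves only the classical case $\delta=\omega$.

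In that case the proximal algorithm converges [13]. For convex minimization in $\mathbb R^n$ its orbits are self-contracted and so have finite length, see Manselli-Pucci [11], Daniilidis-David-Durand-Cartagena-Lemenant [3] and Böhm-Daniilidis [2]. Riemannian and normed versions of the length theorem are in [5] and [15]. For nonconvex functions, convergence is usually deduced from a Łojasiewicz inequality and may fail without one [1].

Daniilidis-Deville-Durand-Cartagena [4] introduced two relaxations of self-contractedness, $\lambda$-curves and $\lambda$-eels. They proved that bounded continuous $\lambda$-curves have finite length if $\lambda<1/n$ or $n=2$, and they constructed a bounded $1/\sqrt5$-eel of infinite length in $\mathbb R^3$. They left open what happens to $\lambda$-curves for $\lambda\ge1/n$, and whether the threshold for eels is positive [4, Remark 4.3]. Durand-Cartagena-Tyson [7] treated $\lambda$-curves with small $\lambda$ in metric spaces.

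In this paper, we show that the critical value for continuous $\lambda$-curves is exactly $1/(n-1)$, and that the critical value for eels is positive and decays exponentially in $n$. We then consider solvable variational-like inequalities in $\mathbb R^n$ that have a potential. We prove that the auxiliary principle algorithm converges when $\delta/\omega-1$ is exponentially small, with no convexity, strong monotonicity or Łojasiewicz inequality. We also prove that exponential smallness is necessary when the kernel is not required to be skew, although the bases in our two bounds differ. In particular, in an infinite-dimensional Hilbert space no ratio $\delta/\omega>1$ guarantees even weak convergence.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Unless stated otherwise, $H=\mathbb R^n$ with $n\ge2$. Let $K\subset H$ be nonempty, closed and convex, let $T:K\to H$, $\eta:K\times K\to H$ and $b:K\times K\to\mathbb R$ be mappings, and let $a$ be a bilinear form on $H$. We consider the problem of finding $u\in K$ such that

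$$\Phi(u,v):=\langle Tu,\eta(v,u)\rangle+a(u,v-u)+b(u,v)-b(u,u)\ge0,\quad\forall v\in K.\tag{2.1}$$

For $Tu=N(Au,Cu)-M(Eu,Fu)+g$ this is the problem of [10]. A function $f:K\to\mathbb R$ is a *potential* of (2.1) if

$$\Phi(u,v)\le f(v)-f(u),\quad\forall u,v\in K.\tag{2.2}$$

Every solution of (2.1) then minimizes $f$.

**Special Cases**

(A) If $K=H$, $T=\nabla f$ and $a=b=0$, then (2.2) says that $f$ is *invex* with respect to $\eta$ [9], and (2.1) is the problem of minimizing $f$.

(B) If $T=\nabla\psi$ with $\psi$ invex with respect to $\eta$, $a$ is symmetric and nonnegative, and $b(u,v)=j(v)$, then $\psi(u)+\frac12a(u,u)+j(u)$ is a potential.

DEFINITION 2.1. Let $0<\omega\le\delta$, $0\le\lambda<1$ and $I\subset\mathbb R$.

(1) $\eta$ is an *$(\omega,\delta)$-kernel* if, for all $u,v\in K$,
$$\|\eta(v,u)\|\le\delta\|v-u\|,\qquad\langle v-u,\eta(v,u)\rangle\ge\omega\|v-u\|^2.$$
We then put $\lambda_\eta=\sqrt{1-\omega^2/\delta^2}$. The kernel is *skew* if $\eta(v,u)=-\eta(u,v)$.

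(2) $\gamma:I\to H$ is a *$\lambda$-curve* if
$$\|\gamma(s)-\gamma(t)\|\le\|\gamma(r)-\gamma(t)\|+\lambda\|\gamma(r)-\gamma(s)\|,\quad\forall r<s<t.$$

(3) A continuous mapping $\gamma$ on an interval $I$ is a *$\lambda$-eel* if for every $s\in I$ and $\lambda'>\lambda$ there is $\rho>0$ such that
$$\langle\gamma(r)-\gamma(s),\gamma(t)-\gamma(s)\rangle\le\lambda'\|\gamma(r)-\gamma(s)\|\,\|\gamma(t)-\gamma(s)\|\tag{2.3}$$
whenever $s-\rho<r<s<t$.

Notions (2) and (3) are those of [4, Definitions 2.1 and 2.5] with time reversed. The self-contracted curves are the $0$-curves. Expanding the square shows that an $(\omega,\delta)$-kernel satisfies

$$\|v-u-\omega\delta^{-2}\eta(v,u)\|\le\lambda_\eta\|v-u\|.\tag{2.4}$$

LEMMA 2.1 (Carathéodory, Fenchel, Bunt; see [8]). *Each point of the convex hull of $\Sigma\subset\mathbb R^n$ is a convex combination of at most $n+1$ points of $\Sigma$. If $\Sigma$ is connected, $n$ points suffice.*

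LEMMA 2.2 [14]. *Every convex body $A\subset\mathbb R^n$ satisfies $\operatorname{vol}(A-A)\le\binom{2n}{n}\operatorname{vol}A\le4^n\operatorname{vol}A$.*

The next three lemmas are versions of arguments in [3], [4] and [11].

LEMMA 2.3. *Let $0\le\lambda<1$, and consider the inequality*
$$\|y-z\|\le\|x-z\|+\lambda\|x-y\|.\tag{2.5}$$

(a) *If $\langle x-y,z-y\rangle\le\lambda\|x-y\|\|z-y\|$, then (2.5) holds.*

(b) *If (2.5) holds, then $\langle y-x,z-x\rangle\ge-\lambda\|y-x\|\|z-x\|$ and $\|y-x\|\le\frac2{1-\lambda}\|z-x\|$.*

*Proof.* For (a), write $\|z-y\|^2=\langle z-x,z-y\rangle+\langle x-y,z-y\rangle$. The first assertion of (b) follows by squaring (2.5), and the second from $\|y-x\|\le\|y-z\|+\|z-x\|$. □

LEMMA 2.4. *Let $\Sigma$ be a nonempty set of unit vectors with pairwise inner products at least $-\lambda$, where $\lambda\ge0$. Suppose that each point of $\operatorname{conv}\Sigma$ is a convex combination of at most $m$ points of $\Sigma$, and that $(m-1)\lambda<1$. Then there is a unit vector $c$ with*
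$$\langle c,u\rangle\ge\sqrt{(1-(m-1)\lambda)/m},\quad\forall u\in\Sigma.$$

*Proof.* Such a combination satisfies
$$\Big\|\sum\alpha_iu_i\Big\|^2\ge(1+\lambda)\sum\alpha_i^2-\lambda\ge\frac{1+\lambda}m-\lambda.$$
Take for $c$ the direction of the point of least norm in the closed convex hull of $\Sigma$. □

LEMMA 2.5. *Let $x_0,\dots,x_N\in\mathbb R^n$ and $p,\beta>0$, and let $B$ be a ball centered at $0$ of radius at most $2$. Suppose that whenever $x_{k+1}\ne x_k$ there is a measurable set $A_k\subset B$ with $\operatorname{vol}A_k\ge p\operatorname{vol}B$ and*
$$\langle\theta,x_j-x_k\rangle\ge\beta\|x_{k+1}-x_k\|,\quad\forall\theta\in A_k,\ j>k.$$
*Then $\sum_k\|x_{k+1}-x_k\|\le\frac2{p\beta}\max_j\|x_j-x_N\|$.*

*Proof.* The functions $h_k(\theta)=\min_{j\ge k}\langle\theta,x_j\rangle$ are nondecreasing in $k$, and $h_{k+1}-h_k\ge\beta\|x_{k+1}-x_k\|$ on $A_k$. On $B$ we have $h_N-h_0\le2\max_j\|x_j-x_N\|$. Integrate over $B$ and sum over $k$. □

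## 3. Length Theorems

In this section, we establish the thresholds for $\lambda$-curves and eels, together with the discrete estimate needed for the algorithms.

THEOREM 3.1. *Let $n\ge2$ and $0\le\lambda<1$. Every bounded continuous $\lambda$-curve in $\mathbb R^n$, defined on an interval, has finite length if and only if $\lambda<1/(n-1)$.*

*Proof.* Let $\lambda<1/(n-1)$. We prove finite length for every bounded continuous $\gamma$ which satisfies, for some $M\ge1$ and all $r<s<t$,

$$\begin{aligned}\langle\gamma(s)-\gamma(r),\gamma(t)-\gamma(r)\rangle&\ge-\lambda\|\gamma(s)-\gamma(r)\|\,\|\gamma(t)-\gamma(r)\|,\\ \|\gamma(s)-\gamma(r)\|&\le M\|\gamma(t)-\gamma(r)\|.\end{aligned}\tag{3.1}$$

By Lemma 2.3(b), this includes the $\lambda$-curves.

Take $t_0<\dots<t_N$, put $x_k=\gamma(t_k)$, and suppose that $x_{k+1}\ne x_k$. By the second inequality in (3.1), the set $\{s>t_k:\gamma(s)\ne x_k\}$ is an interval. Hence the directions of the corresponding vectors $\gamma(s)-x_k$ form a connected set. Lemmas 2.1 and 2.4 give a unit vector $c_k$ such that
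$$\langle c_k,x_j-x_k\rangle\ge\rho\|x_j-x_k\|\quad(j>k),\qquad\rho=\sqrt{(1-(n-1)\lambda)/n}.$$
Apply Lemma 2.5 with $B=B(0,2)$, $A_k=B(c_k,\rho/2)$, $p=(\rho/4)^n$ and $\beta=\rho/(2M)$. The resulting bound does not depend on the partition, so $\gamma$ has finite length.

For the converse it suffices to treat $n\ge3$ and $\lambda=1/(n-1)$. Let $e_1,\dots,e_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex, so that $\sum e_i=0$ and $\langle e_i,e_j\rangle=-\lambda$ for $i\ne j$. Put
$$S=\bigcup_i[0,\infty)e_i,\qquad[p]=\sqrt{1+\|p\|^2},\qquad U=\Big\{p:\operatorname{dist}(p,S)<\frac\lambda{4[p]}\Big\}.$$
The set $U$ is open and contains $S$. Let $p,q\in U$ have nearest points $p_0,q_0\in S$. Then $\|p_0\|\le\|p\|$ and $\|q_0\|\le\|q\|$, so
$$\begin{aligned}\langle p,q\rangle&=\langle p_0,q_0\rangle+\langle p-p_0,q\rangle+\langle p_0,q-q_0\rangle\\&\ge-\lambda\|p\|\|q\|-\frac\lambda4\Big(\frac{[q]}{[p]}+\frac{[p]}{[q]}\Big)\ge-\lambda[p][q].\end{aligned}\tag{3.2}$$
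The last step uses $[p][q]-\|p\|\|q\|\ge[q]([p]-\|p\|)\ge[q]/(2[p])$ and the same inequality with $p$ and $q$ exchanged.

Call the vectors $(w(t)-w(s))/(t-s)$ the *slopes* of a function $w:\mathbb R\to\mathbb R^{n-1}$. Suppose that all slopes of $w$ lie in $U$, and put $\gamma(t)=(t,w(t))$. For $r<s<t$, the chords $X=\gamma(s)-\gamma(r)$ and $Y=\gamma(t)-\gamma(s)$ satisfy $\langle X,Y\rangle\ge-\lambda\|X\|\|Y\|$ by (3.2). By Lemma 2.3(a), $\gamma$ is a $\lambda$-curve. It remains to find such a $w$ that is continuous and has infinite variation on $[0,1]$.

We claim that for all $R,\beta>0$ there is a continuous piecewise affine $\psi$, vanishing outside $[0,1]$ and with all slopes in $U$, such that
$$\sup\|\psi\|<\beta,\qquad\int_0^1\|\psi'\|\ge R/2.\tag{3.3}$$

Choose $h=R/N$, with $N$ a large integer, so that the closed $h$-neighborhood of
$$G=\{jhe_i:0\le j\le N,\ 1\le i\le n\}$$
lies in $U$. Call a continuous $\psi$ *admissible* if it has the following properties:

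- it vanishes outside $[0,1]$, and $\sup\|\psi\|<\beta$;
- $[0,1]$ splits into finitely many intervals, on each of which $\psi'$ is a constant belonging to $G$;
- its slopes lie in a compact subset of $U$.

The zero function is admissible. Given an admissible $\psi$, define $\varphi$ as follows. On the middle half of each piece where $\|\psi'\|<R$, let $\varphi$ be a periodic zigzag vanishing at both ends. If $\psi'=jhe_i$ with $j>0$, the derivative $\varphi'$ takes the values $\pm he_i$ in equal proportions. If $\psi'=0$, it takes the values $he_1,\dots,he_n$ in equal proportions. Elsewhere let $\varphi=0$. By shortening the periods we can make $\sup\|\varphi\|$ as small as we please.

Let $4l$ be the length of the shortest piece. On intervals of length at least $l$, the slopes of $\psi+\varphi$ and $\psi$ differ by at most $2\sup\|\varphi\|/l$. A shorter interval either misses the support of $\varphi$ or lies in one piece, and in the latter case the slope of $\psi+\varphi$ is within $h$ of $G$. Hence $\psi+\varphi$ is admissible if the periods are short enough. Since $\varphi'$ has mean zero on each piece,
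$$\int_0^1\|\psi'+\varphi'\|^2=\int_0^1\|\psi'\|^2+\frac{h^2}2\operatorname{meas}\{t\in[0,1]:\|\psi'(t)\|<R\}.$$
These integrals never exceed $R^2$. After finitely many repetitions the measure on the right is therefore at most $1/2$, and (3.3) follows.

Now fix $\beta$ so that $U$ contains the closed ball of radius $4\beta$ about $0$. Let $\psi_j$ be given by the claim with $R=4^j$, and put
$$w(t)=\sum_{j\ge1}4^{-j}\psi_j(4^jt-1).$$
The $j$th term is supported in $I_j=[4^{-j},2\cdot4^{-j}]$ and has variation at least $1/2$. Thus $w$ is continuous and has infinite variation.

On an interval meeting at most one $I_j$, the slope of $w$ is $0$ or a slope of $\psi_j$. If an interval meets several of them and $j$ is the least index, then its length is at least $4^{-j}/2$ and $\|w\|\le4^{-j}\beta$ on it. The slope then has norm at most $4\beta$. So all slopes of $w$ lie in $U$. □

Algorithms give the inequality of a $\lambda$-curve only for consecutive points. To handle this, put
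$$\Lambda_n=64\,n^{3/2}4^n,\qquad\lambda_n=\frac1{8n^2\Lambda_n}=2^{-9}n^{-7/2}4^{-n}.$$

THEOREM 3.2. *Let $x_0,\dots,x_N\in\mathbb R^n$ and $\ell=\sum_{k<N}\|x_{k+1}-x_k\|$. Suppose that*
$$\|x_{k+1}-v\|\le\|x_k-v\|+\lambda_n\|x_{k+1}-x_k\|\tag{3.4}$$
*for all $k<N$ and $v\in\{x_{k+1},\dots,x_N\}$. Then $\ell\le\Lambda_n\|x_0-x_N\|$. If (3.4) also holds for a point $v=z$ and all $k<N$, then $\ell\le3\Lambda_n\|x_0-z\|$.*

*Proof.* We prove the first assertion by induction on $N$, the case $N\le1$ being trivial. Put $\varepsilon=1/(8n^2)=\lambda_n\Lambda_n$. For $i<j<l\le N$, sum (3.4) with $v=x_l$ over $i\le k<j$, and apply the induction hypothesis to $x_i,\dots,x_j$. This gives
$$\|x_j-x_l\|\le\|x_i-x_l\|+\varepsilon\|x_i-x_j\|.\tag{3.5}$$

Fix $k$ with $x_{k+1}\ne x_k$. By (3.5) and Lemma 2.3(b),
$$\|x_j-x_k\|\ge\tfrac7{16}\|x_{k+1}-x_k\|,\quad\forall j>k,$$
and the set $\Sigma$ of directions of these vectors has pairwise inner products at least $-\varepsilon$. Lemma 2.4 with $m=n+1$ gives a unit vector $c$ with $\langle c,u\rangle\ge\rho:=1/(2\sqrt n)$ on $\Sigma$. Consider the convex body
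$$A=\{\theta:\|\theta\|\le1,\ \langle\theta,u\rangle\ge-\varepsilon/\rho\ \ \forall u\in\Sigma\}.$$

Let $\|g\|\le1$, and let $y=\sum\alpha_iu_i$, with $\alpha_i\ge0$ and $u_i\in\Sigma$, be the projection of $g$ onto the convex cone generated by $\Sigma$. Then $\|y\|\le1$, $\|y-g\|\le1$ and $\langle y-g,u\rangle\ge0$ on $\Sigma$, so $y-g\in A$. Moreover $\rho\sum\alpha_i\le\langle c,y\rangle\le1$, so $y\in A$. Thus $A-A$ contains the unit ball, and Lemma 2.2 gives $\operatorname{vol}A\ge4^{-n}\operatorname{vol}B(0,1)$.

The set $A_k=A+c/n$ lies in the closed ball of radius $1+1/n$, and
$$\langle\theta,u\rangle\ge\frac\rho n-\frac\varepsilon\rho=\frac1{4n^{3/2}},\quad\forall\theta\in A_k,\ u\in\Sigma.$$
So Lemma 2.5 applies with $p=4^{-n}/e$ and $\beta=7/(64n^{3/2})$. From (3.5) with $i=0$ and $l=N$ we also get
$$\max_j\|x_j-x_N\|\le\frac{1+\varepsilon}{1-\varepsilon}\|x_0-x_N\|\le\frac97\|x_0-x_N\|.$$
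Since $2e\cdot\frac{64}7\cdot\frac97<64$, the induction is complete.

Finally, if (3.4) holds for $z$, then $\|x_N-z\|\le\|x_0-z\|+\lambda_n\ell$. Hence $\ell\le2\Lambda_n\|x_0-z\|+\varepsilon\ell$, which gives the second assertion. □

THEOREM 3.3. (a) *If $\lambda<\lambda_n/\Lambda_n=2^{-15}n^{-5}16^{-n}$, then the length of a $\lambda$-eel in $\mathbb R^n$ is at most $\Lambda_n$ times its diameter.*

(b) *If $17\cdot2^{-n/4}\le\lambda<1$, then $\mathbb R^n$ contains a bounded smooth $\lambda$-eel whose limit set is a circle, and whose length is therefore infinite.*

*Proof.* (a) We may assume that $I$ is compact. We use (2.3) with $\lambda'=\lambda_n/\Lambda_n$. Call $[r,s]$ *good* if
$$\|\gamma(s)-\gamma(t)\|\le\|\gamma(r)-\gamma(t)\|+\lambda_n\|\gamma(r)-\gamma(s)\|,\quad\forall t>s.$$
Call an interval *tame* if each of its compact subintervals splits into finitely many good intervals. Write $\ell(r,s)$ for the length of $\gamma$ on $[r,s]$.

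Let $J$ be tame. Theorem 3.2 gives
$$\ell(r,s)\le\Lambda_n\|\gamma(r)-\gamma(s)\|\tag{3.6}$$
for $[r,s]\subset J$, and by continuity for $[r,s]\subset\overline J$. For such an interval and $t>s$, consider the continuous function $x\mapsto\|\gamma(x)-\gamma(t)\|+\lambda'\ell(x,s)$ on $[r,s]$. By (2.3) and Lemma 2.3(a), its values immediately to the left of any point are at least its value at that point. It is therefore nonincreasing. Together with (3.6), this shows that every $[r,s]\subset\overline J$ is good.

Let $Z$ be the closed set of points having no tame neighborhood in $I$. By compactness of their closed subintervals, the components of $I\setminus Z$ are tame. Suppose that $Z\ne\emptyset$. For fixed $\rho$, the set of $s$ at which (2.3) holds is closed. Baire's theorem therefore gives $\rho>0$ and a relatively open interval $J$ of length less than $\rho$, meeting $Z$, such that (2.3) holds with this $\rho$ at every point of $Z\cap J$.

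Let $[r,s]\subset J$. If it misses $Z$, it is good. Otherwise put $z=\max(Z\cap[r,s])$. Then $[r,z]$ is good by (2.3), and $[z,s]$ is a point or lies in the closure of a component of $I\setminus Z$. So $J$ is tame, a contradiction. Hence $I$ is tame, and (3.6) proves (a).

(b) Put $m=\lfloor n/2\rfloor-2$ and work in $\mathbb C\times\mathbb C^{m+1}=\mathbb R^{2m+4}\subset\mathbb R^n$. Define
$$\Gamma(t)=\big(32^{-j/2}e^{i8^jt}\big)_{j=0}^m,\qquad\gamma(t)=\big(e^{i\log t},\,\Gamma(t)/t\big),\quad t\ge1.\tag{3.7}$$
The limit set of $\gamma$ is a circle. The numbers $\varrho=\|\Gamma(t)\|$ and $V=\|\Gamma'(t)\|$ do not depend on $t$, and they satisfy $1\le\varrho^2\le32/31$ and $V\ge2^{m/2}$. Moreover
$$\langle\Gamma'(t),\Gamma(s)\rangle=P(s-t),\qquad P(x)=\sum_{j=0}^m4^{-j}\sin(8^jx),\qquad|P|\le\tfrac43.$$

We claim that $P\ge0$ on $[0,1]$. Let $J$ be the largest $j\le m$ with $8^jx\le8\pi/9$. The terms with $j\le J$ are nonnegative. If $J<m$, then $8^Jx>\pi/9$, so the $J$th term is at least $4^{-J}\sin(\pi/9)>4^{-J}/3$. It outweighs all later terms, which proves the claim.

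Next, $\|\gamma(s)-\gamma(t)\|\ge1/(2s)$ for $s\ge t+1$. For $s\ge2t$ this follows by comparing the norms of the second components. For $s\le2t$ it follows from the first components, since $1/s\le\log(s/t)\le\log2$.

Put $\xi(t)=(0,-\Gamma'(t)/V)$. Treating $s\le t+1$ and $s\ge t+1$ separately, we obtain
$$\langle\xi(t),\gamma(s)-\gamma(t)\rangle=-\frac{P(s-t)}{Vs}\le\frac3V\|\gamma(s)-\gamma(t)\|,\quad\forall s\ge t.\tag{3.8}$$
Since $t\gamma'(t)=(ie^{i\log t},\Gamma'(t)-\Gamma(t)/t)$, we have $\|t\gamma'(t)/V+\xi(t)\|\le2/V$. Hence $\zeta(t)=-\gamma'(t)/\|\gamma'(t)\|$ satisfies
$$\|\zeta(t)-\xi(t)\|\le4/V.\tag{3.9}$$
The direction of $\gamma(r)-\gamma(t)$ tends to $\zeta(t)$ as $r\uparrow t$. So (3.8) and (3.9) show that $\gamma$ is a $7/V$-eel, and $7/V\le17\cdot2^{-n/4}$. □

REMARK 3.1. Theorem 3.1 replaces the bound $1/n$ of [4, Theorem 3.5] by the exact one, and Theorem 3.3(a) answers the question in [4, Remark 4.3]. The repeated insertion of zigzags is the lamination device of convex integration, see [12]. Helices of decreasing radius were used in [4]. For $\lambda=0$ we recall unpublished exponential length bounds by Angel, Bubeck, Merchán and Nazarov, and we claim nothing new in that case.

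## 4. Algorithm and Convergence Theorems

We apply Theorem 3.2 to the following form of the auxiliary principle.

**Algorithm.** Let $\sigma\ge0$ and $\mu_k>0$. Starting from $u_0\in K$, choose $u_{k+1}\in K$ such that
$$\langle u_{k+1}-u_k,\eta(v,u_{k+1})\rangle+\mu_k\Phi(u_{k+1},v)\ge-\sigma\|u_{k+1}-u_k\|\,\|v-u_{k+1}\|,\quad\forall v\in K.\tag{4.1}$$

The parameter $\sigma$ allows Lipschitz terms to be evaluated at $u_k$. Each half-step of the algorithm in [10], taken without its error term, has this form with $\sigma=\mu(\delta\vartheta l+d+q)$ in the notation of that paper.

In case (A), for an $(\omega,\delta)$-kernel and $\sigma=0$, (4.1) is equivalent to the proximal step
$$u_{k+1}=u_k-\mu_k\nabla f(u_{k+1}).\tag{4.2}$$
Indeed, if $\langle r,\eta(v,w)\rangle\ge0$ for all $v$, then the choice $v=w-r$ gives $r=0$. This step is uniquely solvable if $\nabla f$ is $L$-Lipschitz and $\mu_kL<1$. In general we do not assert that (4.1) is solvable, and the next theorem applies to any sequence that satisfies it.

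THEOREM 4.1. *Let $H=\mathbb R^n$, and let (2.1) have a potential $f$ and a solution $z$. Let $\eta$ be an $(\omega,\delta)$-kernel with*
$$\lambda_\eta+\sigma/\delta\le\lambda_n.\tag{4.3}$$
*Then every sequence satisfying (4.1) converges, and*
$$\sum_{k\ge0}\|u_{k+1}-u_k\|\le3\Lambda_n\|u_0-z\|.\tag{4.4}$$
*If also $\sum\mu_k=\infty$ and each $\Phi(\cdot,v)$ is upper semicontinuous, then the limit solves (2.1). For $\sigma=0$, condition (4.3) holds whenever $\delta/\omega-1\le2^{-19}n^{-7}16^{-n}$.*

*Proof.* Put $d_k=u_k-u_{k+1}$. Condition (4.3) implies $\sigma\le\omega$. Taking $v=u_k$ in (4.1) and using (2.2), we find that
$$\mu_k\big(f(u_k)-f(u_{k+1})\big)\ge(\omega-\sigma)\|d_k\|^2\ge0.$$
Let $v=z$, or $v=u_j$ with $j>k$. Then $f(v)\le f(u_{k+1})$, so $\Phi(u_{k+1},v)\le0$, and (4.1) gives
$$\langle d_k,\eta(v,u_{k+1})\rangle\le\sigma\|d_k\|\|v-u_{k+1}\|.$$
By (2.4) and (4.3),
$$\langle d_k,v-u_{k+1}\rangle\le\lambda_n\|d_k\|\|v-u_{k+1}\|.$$
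Lemma 2.3(a) now gives (3.4), and Theorem 3.2 gives (4.4).

If $\sum\mu_k=\infty$, then (4.4) implies $\liminf\|d_k\|/\mu_k=0$. By (4.1),
$$\Phi(u_{k+1},v)\ge-(\delta+\sigma)\frac{\|d_k\|}{\mu_k}\|v-u_{k+1}\|,\quad\forall v\in K,$$
and upper semicontinuity shows that the limit is a solution. The last assertion follows from $\lambda_\eta^2\le2(\delta/\omega-1)$. □

In case (A) the same bound holds for the explicit step
$$u_{k+1}=u_k-\mu_k\nabla f(u_k).\tag{4.5}$$

THEOREM 4.2. *Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and be invex with respect to $\eta$. Let (4.5) hold with $0<\mu_k\le1/L$ and $\sum\mu_k=\infty$. Assume one of the following conditions:*

(a) *$f$ has a minimizer $z$, and $\eta$ is an $(\omega,\delta)$-kernel with $\lambda_\eta\le\lambda_n$;*

(b) *$\{u_k\}$ has a cluster point $z$, and $\eta$ is of class $C^1$ with $\eta(u,u)=0$ for all $u$.*

*Then $\{u_k\}$ has finite length and converges to a minimizer of $f$. In case (a), (4.4) holds.*

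*Proof.* Put $d_k=\mu_k\nabla f(u_k)$. The descent lemma gives $f(u_{k+1})\le f(u_k)-\|d_k\|^2/(2\mu_k)$. Hence, for $v=z$ or $v=u_j$ with $j>k$, invexity gives
$$\langle d_k,\eta(v,u_k)\rangle\le-\tfrac12\|d_k\|^2.\tag{4.6}$$

In case (a) we may assume that $\nabla f(u)\ne0$ for some $u$. Taking $v=u+t\nabla f(u)$ in the invexity inequality and letting $t\downarrow0$ shows that $\omega\le1$. Thus $\omega/\delta^2\ge1-\lambda_\eta^2$. With $h=v-u_k$, (2.4) and (4.6) yield
$$\langle d_k,h\rangle\le-\tfrac12(1-\lambda_n^2)\|d_k\|^2+\lambda_n\|d_k\|\|h\|.\tag{4.7}$$
This says that $\|h+d_k\|^2\le(\|h\|+\lambda_n\|d_k\|)^2$, which is (3.4). Theorem 3.2 gives (4.4).

In case (b), let $D(u)$ be the derivative of $\eta(\cdot,u)$ at $u$. The function $v\mapsto f(v)-\langle\nabla f(u),\eta(v,u)\rangle$ is minimal at $u$, so $D(u)^{*}\nabla f(u)=\nabla f(u)$. Choose $r>0$ such that
$$\|\eta(v,u)-D(u)(v-u)\|\le\lambda_n\|v-u\|,\quad\forall u,v\in B(z,r).$$
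Then (4.6) implies (4.7), and hence (3.4), whenever $u_k,v\in B(z,r)$.

The descent inequality gives $d_k\to0$. Choose $k_0$ with $(1+3\Lambda_n)\|u_{k_0}-z\|<r/2$ and $\|d_k\|<r/2$ for $k\ge k_0$. If $u_{k_0},\dots,u_N\in B(z,r)$, then Theorem 3.2 bounds their length by $3\Lambda_n\|u_{k_0}-z\|$. So $u_N\in B(z,r/2)$ and $u_{N+1}\in B(z,r)$. By induction the length bound holds for all $N$.

In both cases $\sum\mu_k\|\nabla f(u_k)\|<\infty$. The limit is therefore a critical point, and by invexity it is a minimizer. □

When the kernel is a gradient field, the much larger bound of Theorem 3.1 is available in continuous time.

THEOREM 4.3. *Let $f\in C^1(\mathbb R^n)$ have a minimizer and be invex with respect to an $(\omega,\delta)$-kernel with $\lambda_\eta<1/(n-1)$. Suppose that for each $v$ there is $D_v\in C^1(\mathbb R^n)$ with $\eta(v,\cdot)=-\nabla D_v$. Then every solution of $u'=-\nabla f(u)$ on $[0,\infty)$ has finite length.*

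*Proof.* Normalize $D_v(v)=0$. Integration along a segment gives
$$\omega\|u-v\|^2\le2D_v(u)\le\delta\|u-v\|^2.$$
By invexity, $D_v(u(t))$ is nonincreasing as long as $f(u(t))\ge f(v)$. Taking for $v$ a minimizer shows that the trajectory is bounded.

For $r<s<t$ put $x=u(r)$, $y=u(s)$ and $v=u(t)$. Then $D_v(y)\le D_v(x)$, which gives the second inequality in (3.1) with $M=1+\sqrt{\delta/\omega}$.

Suppose that the first inequality fails for $\lambda=\lambda_\eta$, and put $e=(y-x)/\|y-x\|$. The function $p\mapsto\langle e,p-v\rangle-\lambda_\eta\|p-v\|$ is positive at $x$ and increases along $[x,y]$. By (2.4), $\langle e,\nabla D_v(p)\rangle>0$ on this segment. Hence $D_v(y)>D_v(x)$, a contradiction. So (3.1) holds, and the first part of the proof of Theorem 3.1 applies. □

## 5. Divergence Theorem

We now show that the restriction on the kernel in Theorems 4.1 and 4.2(a) has to be exponential in $n$.

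THEOREM 5.1. *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and choose one of the iterations (4.2) and (4.5), with $\mu_k=1$. Then there exist $f:\mathbb R^n\to\mathbb R$, a kernel $\eta$ and a point $u_0$ such that:*

(a) *$f$ has a minimizer and a $\frac12$-Lipschitz gradient;*

(b) *$f$ is invex with respect to $\eta$, which is an $(\omega,\delta)$-kernel with $\delta/\omega\le1+C2^{-n/8}$;*

(c) *the sequence $\{u_k\}$ is bounded, and its set of cluster points is a circle.*

*Proof.* We keep the notation of (3.7)-(3.9) and work first in $\mathbb C\times\mathbb C^{m+1}$. Put $\tau=V^{-1/2}\le2^{-(n-5)/8}$ and $\alpha=3\tau^2$. The symbol $O(\tau)$ denotes a quantity of norm at most an absolute constant times $\tau$. We take $n_0$ so large that $\tau$ is as small as the estimates below require.

*Step 1. A family of nearly convex functions.* Define
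$$\nu(t)=\xi(t)+\tau\,(0,\Gamma(t)/\varrho),\qquad g_t(x)=\langle\nu(t),x-\gamma(t)\rangle-\alpha\|x-\gamma(t)\|.$$
For $s\ge t$ we have $\langle\Gamma(t),\Gamma(s)/s-\Gamma(t)/t\rangle\le0$. So (3.8) and (3.9) give
$$g_t(\gamma(s))\le0\ \ (s\ge t),\qquad\nu(t)=\zeta(t)+O(\tau),\qquad\langle\nu(t),\gamma(t)\rangle\ge\tau/t.\tag{5.1}$$

Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(r)=\min\{\max\{r,0\},1\}$. For $x=(x',y)\in\mathbb C\times\mathbb C^{m+1}$ put
$$f_t(x)=\phi(g_t(x))+t^{-1}\phi(t\|y\|-4).$$
Then $f_t\ge0$. Since $\nu(t)$ has no first component, (5.1) shows that $f_t=0$ on the plane $y=0$. The gradient of $f_t$ is Lipschitz and has norm at most $3$. Near $\gamma(t)$ the Lipschitz property holds because $\phi'(g_t(x))\le2\|x-\gamma(t)\|$ and $\|\nabla^2g_t(x)\|\le\alpha/\|x-\gamma(t)\|$.

The second summand of $f_t$ is convex, and $g_t$ differs from an affine function by an $\alpha$-Lipschitz one. Therefore
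$$f_t(v)-f_t(x)\ge\langle\nabla f_t(x),v-x\rangle-2\alpha\,\phi'(g_t(x))\|v-x\|.\tag{5.2}$$

For $y\ne0$ put $e=(0,y/\|y\|)$. We claim that
$$\langle\nabla f_t(x),e\rangle\ge\frac\tau{10}\,\phi'(g_t(x)).\tag{5.3}$$
The second summand of $f_t$ contributes $\phi'(t\|y\|-4)\ge0$ to the left side, so we may assume that $g_t(x)>0$. Then $\langle\nu(t),e\rangle>\tau/(t\|y\|)$ by (5.1). If $t\|y\|\le5$, it follows that $\langle\nabla g_t(x),e\rangle\ge\tau/5-\alpha\ge\tau/10$. If $t\|y\|>5$, the left side of (5.3) is at least $1-\alpha$. This proves the claim.

Let $F=\sum_jm_jf_{t_j}$, with any $t_j\ge1$ and any positive summable weights $m_j$. Since $e$ does not depend on $t$, summing (5.2) and (5.3) gives
$$F(v)-F(x)\ge\langle\nabla F(x),v-x\rangle-60\tau\|\nabla F(x)\|\|v-x\|,\quad\forall x,v.\tag{5.4}$$
For $y=0$ this holds because $x$ minimizes $F$.

*Step 2. The choice of $F$.* Choose $1=t_0<t_1<\cdots\to\infty$ so that $t_{k+2}\le2t_k$ and $\zeta$ varies by at most $\tau$ on each $[t_k,t_{k+2}]$. For $r<s$ in such an interval and any $t$ in it,
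$$\frac{\gamma(r)-\gamma(s)}{\|\gamma(r)-\gamma(s)\|}=\zeta(t)+O(\tau).\tag{5.5}$$
In particular,
$$c_k:=\min_{t_k\le t\le t_{k+1}}\phi'\big(g_{t_{k+2}}(\gamma(t))\big)>0.$$
Choose $m_1,m_2,\dots>0$ successively so small that $F=\sum_{j\ge1}m_jf_{t_j}$ has a $\tau$-Lipschitz gradient and
$$3\sum_{j\ge k+3}m_j\le\tau c_km_{k+2},\qquad3\sum_{j\ge k+1}m_j<\frac{c_k}2,\quad\forall k\ge0.\tag{5.6}$$

Let $t\in[t_k,t_{k+1}]$. At $\gamma(t)$ the terms with $j\le k$ have zero gradient, by (5.1). For $j=k+1$ and $j=k+2$ only the first summand of $f_{t_j}$ contributes, since $t_j\varrho/t\le4$. These two terms give $A(\zeta(t)+O(\tau))$ with $A\ge c_km_{k+2}$. By (5.6), the remaining terms have total norm at most $\tau A$. Hence
$$\nabla F(\gamma(t))\ne0,\qquad\frac{\nabla F(\gamma(t))}{\|\nabla F(\gamma(t))\|}=\zeta(t)+O(\tau),\quad\forall t\ge1.\tag{5.7}$$
Also $\|\nabla F(\gamma(t))\|\le3\sum_{j>k}m_j<c_k/2$ for all $t\ge t_k$, and so $\nabla F(\gamma(t))\to0$.

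*Step 3. An approximate orbit.* Put $\iota=1$ for (4.2) and $\iota=0$ for (4.5). We construct $1=s_0<s_1<\cdots$ such that the vectors
$$u_i=\gamma(s_i),\qquad d_i=u_i-u_{i+1},\qquad p_i=\nabla F(u_i)$$
satisfy $\|d_i\|=\|p_{i+\iota}\|$. If $s_i\in[t_k,t_{k+1})$, then $\|u_i-\gamma(t_{k+2})\|\ge c_k/2$ by the definition of $c_k$. So the intermediate value theorem provides $s_{i+1}\in(s_i,t_{k+2})$.

Since $\|\nabla F\circ\gamma\|$ is continuous and positive, $s_i\to\infty$. By (5.5), the arc from $u_i$ to $u_{i+1}$ has diameter at most $2\|d_i\|$, which tends to $0$. Thus the cluster set of $\{u_i\}$ is the limit circle of $\gamma$. By (5.5) and (5.7),
$$\|d_i-p_{i+\iota}\|=O(\tau)\|p_{i+\iota}\|.\tag{5.8}$$

Let $j>i$. The function $g_{s_{i+1}}$ is $(1+O(\tau))$-Lipschitz, nonpositive at $u_j$, and at least $(1-O(\tau))\|d_i\|$ at $u_i$. Hence $\|u_j-u_i\|\ge\|d_i\|/2$. As $\nabla F$ is $\tau$-Lipschitz,
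$$\|p_i\|\le2\|d_i\|\le4\|u_j-u_i\|,\qquad\|p_j\|\le5\|u_j-u_i\|.$$
The balls $B_i=B(u_i,r_i)$ with $r_i=\|p_i\|/10$ are therefore disjoint, and $r_i\to0$.

*Step 4. An exact orbit.* For $i\ge\iota$ define the linear mapping
$$E_ix=\langle d_{i-\iota}-p_i,x\rangle\,p_i/\|p_i\|^2.$$
Then $\|E_i\|=O(\tau)$ by (5.8), and $(I+E_i)^*p_i=d_{i-\iota}$. Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put
$$\Psi(x)=x+\sum_{i\ge\iota}\chi(\|x-u_i\|/r_i)\,E_i(x-u_i),\qquad f=F\circ\Psi.$$
The summands have disjoint supports, so $\Psi-I$ is $O(\tau)$-Lipschitz. In particular $\Psi$ is onto, and $f$ attains its minimum $0$.

On $B_i$ we have $\|D^2\Psi\|=O(\tau)/r_i$ and $\|\nabla F\circ\Psi\|\le2\|p_i\|=20r_i$. Hence $D\Psi^*(\nabla F\circ\Psi)$ is $O(\tau)$-Lipschitz there. Thus $f-F$ is a sum of functions with $O(\tau)$-Lipschitz gradients, compactly supported in the disjoint balls $B_i$. The sum converges in $C^1$ because $r_i\to0$. So $\nabla f$ is $O(\tau)$-Lipschitz, which proves (a).

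By construction $\nabla f(u_{i+\iota})=d_i$. So $\{u_i\}$ is the orbit of the chosen iteration, which proves (c).

Finally, for any $u$ put $p=\nabla F(\Psi(u))$. Then $\|\nabla f(u)-p\|=O(\tau)\|p\|$. Applying (5.4) to $\Psi(u)$ and $\Psi(v)$, we obtain an absolute constant $C_1$ with
$$f(v)-f(u)\ge\langle\nabla f(u),v-u\rangle-C_1\tau\|\nabla f(u)\|\|v-u\|.\tag{5.9}$$
Composing $f$ with the orthogonal projection onto $\mathbb R^{2m+4}$ extends (a), (c) and (5.9) to $\mathbb R^n$, or to any larger Hilbert space. Put
$$\eta(v,u)=v-u-C_1\tau\|v-u\|\frac{\nabla f(u)}{\|\nabla f(u)\|},$$
with $\eta(v,u)=v-u$ if $\nabla f(u)=0$. This is a $(1-C_1\tau,1+C_1\tau)$-kernel, and (5.9) says that $f$ is invex with respect to it. This proves (b). □

COROLLARY 5.1. *Let $\kappa(H)$ be the supremum of the numbers $\kappa\ge1$ with the following property. Whenever $f:H\to\mathbb R$ has a minimizer and a $\frac12$-Lipschitz gradient, and is invex with respect to an $(\omega,\delta)$-kernel with $\delta/\omega\le\kappa$, every orbit of (4.2) with $\mu_k=1$ converges weakly. Then*
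$$2^{-19}n^{-7}16^{-n}\le\kappa(\mathbb R^n)-1\le C2^{-n/8},\quad\forall n\ge n_0,$$
*and $\kappa(H)=1$ if $H$ is infinite-dimensional.*

*Proof.* The two estimates follow from Theorems 4.1 and 5.1. If $\delta=\omega$, then $\eta(v,u)=\omega(v-u)$ by (2.4). So $f$ is convex, and the orbits converge weakly by [13]. An infinite-dimensional space contains the examples of Theorem 5.1 for all $n\ge n_0$, so no $\kappa>1$ has the property. □

REMARK 5.1. The kernel in Theorem 5.1 is not skew, and it cannot be. In case (A), skewness, which is assumed in [10], gives $\langle\nabla f(v)-\nabla f(u),\eta(v,u)\rangle\ge0$. Take $v-u$ along an eigenvector of the Hessian of $f$, which exists almost everywhere when $\nabla f$ is Lipschitz. For an $(\omega,\delta)$-kernel this shows that no eigenvalue is negative, so $f$ is convex. Skewness must therefore be dropped to reach any nonconvex function of this class.

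We have not determined the threshold for skew kernels with $T$ not a gradient, the exact exponential rates in Theorem 3.3 and Corollary 5.1, or whether $1/(n-1)$ is optimal in Theorem 4.3.
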